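# Partial Strong Convexity in Unknown Directions: The Optimal Rate is $\sqrt m/k$ up to a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the black-box minimization of a $G$-Lipschitz convex function that is $\mu$-strongly convex except along an unknown subspace of dimension $m$. We give a deterministic method whose error after $k$ subgradient evaluations is $O(\sqrt{m\log k}\,G^2/(\mu k))$ in any dimension, once $k$ exceeds a polynomial in $m$. We also prove that every method, even a randomized one, has worst-case error $\Omega(\sqrt m\,G^2/(\mu k))$. Up to a logarithm, the fast rate of strongly convex optimization therefore survives without knowledge of the degenerate directions, and their price is the square root of their number. The method queries the objective at points displaced along stored subgradients, which turns the error caused by nonsmoothness into progress of a bounded potential.

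**Keywords:** partial strong convexity, oracle complexity, nonsmooth optimization, cutting planes, lower bounds

## 1 Introduction

### 1.1 Context

In high dimension, the best possible error after $k$ subgradient evaluations is of order $1/\sqrt k$ for Lipschitz convex functions and $1/k$ for strongly convex ones [12]. Many models fall between these classes. Beck, Pauwels and Sabach [4] consider objectives $f(\mathbf A\mathbf x)+g(\mathbf B\mathbf x)$, with $f$ strongly convex and $g$ Lipschitz, which need not have any curvature along $\ker\mathbf A$. They obtain an $O(1/k)$ rate by a dual method. They conclude that partial strong convexity can preserve the fast rate, and they relate the amount of degeneracy to the difficulty of recovering a primal point.

Their method uses the structure of the model throughout. Its dual feasible set involves the projector onto $\ker\mathbf A$, and a primal point is recovered by exact minimization over a translate of this kernel. Two questions remain. Is the fast rate a property of the function class, attainable from subgradients alone? If so, how does it depend on the number $m$ of degenerate directions?

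### 1.2 Contributions

We answer both questions up to the square root of a logarithm. Let $K=G^2/(\mu\varepsilon)$, the order of the number of oracle calls needed for accuracy $\varepsilon$ in the strongly convex case.

- A deterministic method that does not know the degenerate subspace finds an $\varepsilon$-optimal point with
$$O\Big(K\sqrt{m\log(2mK)}+m^3\log^{10}(2mK)\Big)$$
oracle calls (Theorem 3.6).
- Every randomized method needs $\Omega(K\sqrt m)$ calls when $K\ge96\sqrt m$ (Theorem 4.1).

Finding the directions one at a time, each at the cost of a strongly convex problem, would suggest the complexity $mK$. Our method spends only about $K/\sqrt m$ calls per direction. Ordinarily, so few calls would leave an error of $\sqrt m\,\varepsilon$.

We avoid this error as follows. We store many affine minorants, and credit a minorant of slope $\mathbf g$ with a bonus $\frac\lambda2\|\mathbf g\|^2$. To improve it at $\mathbf z$, we call the oracle at $\mathbf z+\lambda\mathbf g$. If the slope jumps to $\mathbf g'$, we gain an extra $\frac\lambda2\|\mathbf g'-\mathbf g\|^2$, which pays for the instability caused by the jump. The bonus never exceeds $\lambda G^2/2$, so it is paid once for all the directions together.

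### 1.3 Relations with previous works

**Partial strong convexity.** The $O(1/k)$ rate of [4] extends the duality between subgradient and conditional gradient methods [2], and needs the structural access described above. Subgradient methods also attain $O(1/k)$ under quadratic growth [8], but partial strong convexity does not imply quadratic growth. For our class, we know of no earlier dimension-free guarantee better than $O(1/\sqrt k)$, and of no earlier lower bound in which $m$ multiplies $K$.

**Low-dimensional blocks.** Gladin, Alkousa and Gasnikov [7] treat a known block of dimension $m$, with the objective smooth and strongly convex in the remaining variables. They use $\tilde O(m\sqrt\kappa)$ gradients, where $\kappa$ is the condition number. Fomin and Gasnikov [6] reduce $m\sqrt\kappa$ to $\sqrt{m\kappa}$ for saddle-point problems with a known low-dimensional block. Obozov and Gasnikov [13] determine the complexity of convex and strongly convex minimization in every dimension. For quadratics, unknown degenerate directions correspond to small outlying eigenvalues, and the classical conjugate gradient bounds grow linearly with their number [1].

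**Tools.** Section 2 builds on Grünbaum's inequality [9], on the log-concavity of distribution functions of convex maps (see [14]), and on an estimate for Gibbs measures [10]. Its rounding step is related to the rank reduction in [4] and to sub-isotropic rounding [3]. Tables of minorants are familiar from dual coordinate ascent [16], and our displaced query is a fixed-point step for the sup-convolution of Lasry and Lions [11]. Lemma 3.2 is the median selection of [12], and Lemma 3.4 adapts a determinant argument from [5]. The lower bound uses the chain and random rotation techniques of [12, 17].

### 1.4 Organization of the paper

Section 2 develops the tools for handling the directions found so far. Section 3 presents and analyzes the method. Section 4 proves the lower bound and returns to the model of [4].

### 1.5 Notation

Norms are Euclidean, $\mathbb B(r)$ is the closed ball of radius $r$ about the origin, and $t_+=\max\{t,0\}$. The slope of an affine function $\ell$ is $\nabla\ell$. The orthogonal projector onto a subspace $V$ is $\Pi_V$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

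## 2 Lower models modulo a subspace

In this section $X\subset\mathbb R^d$ is compact and convex with nonempty interior, $V$ is a subspace of dimension $q$, and $D(\mathbf z)=\operatorname{dist}(\mathbf z,V)$.

**Definition 2.1.** Let $\sigma>0$. A *$\sigma$-model* is a continuous function $M:X\to\mathbb R$ such that $M-\frac\sigma2D^2$ is convex. A *$\sigma$-quadratic* is a function $Q=e+\frac\sigma2D(\cdot-\mathbf c)^2$ with $e\ge0$. An affine function is *horizontal* if its slope is orthogonal to $V$.

For such a $Q$ and a horizontal $F$,
$$\min_{\mathbb R^d}(F+Q)=F(\mathbf c)+e-\frac{\|\nabla F\|^2}{2\sigma}.\tag{2.1}$$

### 2.1 Centers and guaranteed increase

Let $M$ be a $\sigma$-model and let $Y=\Pi_VX$. For $\mathbf y\in Y$, let $\mathbf z(\mathbf y)$ be the unique minimizer of $M$ on $X_{\mathbf y}=\{\mathbf z\in X:\Pi_V\mathbf z=\mathbf y\}$, and put $\varphi(\mathbf y)=M(\mathbf z(\mathbf y))$. For $b>0$, define
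$$Z(M)=\frac1{\operatorname{vol}Y}\int_Ye^{-\varphi(\mathbf y)/b}\,d\mathbf y .$$
The *$b$-center* of $M$ is $\bar{\mathbf z}=\mathbb E\,\mathbf z(\mathbf y)\in X$, where $\mathbf y$ has density proportional to $e^{-\varphi/b}$. When $q=0$, the set $Y$ is a single point of volume one.

**Lemma 2.2.** *Let $\bar{\mathbf z}$ be the $b$-center of a $\sigma$-model $M$.*

*(a) $M(\bar{\mathbf z})\le\min_XM+qb$.*

*(b) We have $Z(M+\ell_+)\le e^{-1/4}Z(M)$ for every affine $\ell$ satisfying*
$$\ell(\bar{\mathbf z})\ge3b+4\|\nabla\ell\|^2/\sigma.\tag{2.2}$$

*Proof.* (a) The function $\varphi$ is convex, and we may assume that $\min\varphi=\varphi(\mathbf 0)=0$. For $0<r\le1$,
$$\int_Ye^{-\varphi/b}\ge\int_{rY}e^{-\varphi/b}\ge r^q\int_Ye^{-r\varphi/b},$$
with equality at $r=1$. Differentiating at $r=1$ gives $\mathbb E\varphi\le qb$. By Jensen's inequality, $M(\bar{\mathbf z})\le\mathbb E\varphi$.

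(b) Draw $(\mathbf y,t)$ from the log-concave density proportional to $e^{-t/b}$ on the epigraph of $\varphi$. Then $\mathbf y$ has the law above, and $\xi=(t-\varphi(\mathbf y))/b$ is a standard exponential variable. Put
$$C(\mathbf y,t)=\{\mathbf z\in X_{\mathbf y}:M(\mathbf z)\le t\},\qquad\eta(\mathbf y,t)=\max_{C(\mathbf y,t)}\ell .$$
The function $\eta$ is concave, and $\mathbb E\eta\ge\mathbb E\,\ell(\mathbf z(\mathbf y))=\ell(\bar{\mathbf z})$.

Marginals of log-concave functions are log-concave [15], so $S(s)=\Pr(\eta\ge s)$ is log-concave. Moreover, $\Pr(S(\eta)\le u)\le u$ for all $u\in[0,1]$. Jensen's inequality gives $-\ln S(\mathbb E\eta)\le\mathbb E[-\ln S(\eta)]\le1$. Hence the event $\{\eta\ge\ell(\bar{\mathbf z}),\ \xi<2\}$ has probability at least $e^{-1}-e^{-2}$.

On this event, strong convexity of $M$ on $X_{\mathbf y}$ bounds the diameter of $C(\mathbf y,t)$ by $4\sqrt{b/\sigma}$. Therefore, on all of $C(\mathbf y,t)$,
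$$\ell\ge\ell(\bar{\mathbf z})-4\sqrt{b/\sigma}\,\|\nabla\ell\|\ge\ell(\bar{\mathbf z})-b-4\|\nabla\ell\|^2/\sigma\ge2b .$$
It follows that $M+\ell_+>t$ on $X_{\mathbf y}$. Consequently,
$$\frac{Z(M+\ell_+)}{Z(M)}=\Pr\Big(t\ge\min_{X_{\mathbf y}}(M+\ell_+)\Big)\le1-e^{-1}+e^{-2}<e^{-1/4}.\qquad\square$$

**Lemma 2.3.** *Let $M_0$ be a $\sigma$-model. For $i=1,\dots,s$, let $M_i=M_{i-1}+(\ell_i)_+$, where $\ell_i$ satisfies (2.2) at the $b$-center of $M_{i-1}$. Suppose that $\max_XM_s-\min_XM_s\le\rho b$ for some $\rho\ge1$, and that $s\ge8(1+q\ln\rho)$. Then*
$$\min_XM_s\ge\min_XM_0+sb/8 .$$

*Proof.* Let $\varphi_s$ be the partial minimum associated with $M_s$. Shrink $Y$ by the factor $1/\rho$ toward a minimizer of $\varphi_s$. On the resulting set, $\varphi_s\le\min M_s+b$. Together with Lemma 2.2(b), this gives
$$\rho^{-q}e^{-1-\min M_s/b}\le Z(M_s)\le e^{-s/4}Z(M_0)\le e^{-s/4-\min M_0/b}.$$
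Taking logarithms proves the claim. $\square$

### 2.2 Rank reduction

The next lemma replaces a sum of positive parts by one affine function, accepting or rejecting almost every term in full.

**Lemma 2.4.** *Let $M=F+Q+\sum_{i=1}^s(\ell_i)_+$, where $F$ and the $\ell_i$ are affine and $Q$ is a $\sigma$-quadratic. There exist a horizontal $F^+$ and a vector $\boldsymbol\alpha\in[0,1]^s$ with at most $2q$ fractional entries such that*
$$\min_{\mathbb R^d}(F^++Q)\ge\min_XM,\qquad F^+\le F+\sum_i\alpha_i\big(\ell_i+\|\nabla\ell_i\|^2/\sigma\big)\ \text{ on }X .$$

*Proof.* By the minimax theorem, there is $\boldsymbol\alpha^0\in[0,1]^s$ such that $L=F+\sum_i\alpha_i^0\ell_i$ satisfies $\min_X(L+Q)=\min_XM$. Let $\hat{\mathbf z}$ minimize $L+Q$ on $X$, and put $L_0=L(\hat{\mathbf z})-\langle\nabla Q(\hat{\mathbf z}),\cdot-\hat{\mathbf z}\rangle$. Then $L_0$ is horizontal and $\min_{\mathbb R^d}(L_0+Q)=\min_XM$. The optimality condition at $\hat{\mathbf z}$ gives $L_0\le L$ on $X$.

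On the polytope $\{\boldsymbol\alpha\in[0,1]^s:\sum_i(\alpha_i-\alpha_i^0)\Pi_V\nabla\ell_i=\mathbf 0\}$, define
$$F_{\boldsymbol\alpha}=L_0+\sum_i(\alpha_i-\alpha_i^0)\ell_i+\frac1\sigma\sum_i\alpha_i^2\|\nabla\ell_i\|^2,\qquad\psi(\boldsymbol\alpha)=\min_{\mathbb R^d}(F_{\boldsymbol\alpha}+Q).$$
Every $F_{\boldsymbol\alpha}$ is horizontal and satisfies the second required inequality. Also $\psi(\boldsymbol\alpha^0)\ge\min_XM$. Choose a maximizer $\boldsymbol\alpha$ of $\psi$ of largest norm, and set $F^+=F_{\boldsymbol\alpha}$.

Suppose that $\boldsymbol\alpha$ has $f>2q$ fractional entries. By (2.1), $\psi$ is quadratic, and its second-order part in a direction $\mathbf h$ is
$$\frac1{2\sigma}\Big(2\sum_ih_i^2\|\nabla\ell_i\|^2-\Big\|\sum_ih_i\nabla\ell_i\Big\|^2\Big).$$
Restrict $\mathbf h$ to the fractional coordinates. The Gram matrix of the corresponding nonzero slopes, normalized to unit length, has trace at most $f$. At most $f/2$ of its eigenvalues therefore exceed $2$, and the form is nonnegative on a subspace of dimension at least $f/2>q$.

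This subspace contains some $\mathbf h\ne\mathbf 0$ with $\sum_ih_i\Pi_V\nabla\ell_i=\mathbf 0$. On a short feasible segment in direction $\mathbf h$ centered at $\boldsymbol\alpha$, the function $\psi$ is convex and maximal at the midpoint, hence constant. One endpoint has larger norm than $\boldsymbol\alpha$, a contradiction. $\square$

## 3 The displaced subgradient method

### 3.1 Model and basic properties

We consider
$$H^*=\min_{\mathbf z\in X}H(\mathbf z),$$
where $H:\mathbb R^d\to\mathbb R$ is convex and $X\subseteq\mathbb B(R)$ is as in Section 2. We fix a minimizer $\mathbf z^*$. At any $\mathbf w\in\mathbb B(2R)$, the oracle returns $H(\mathbf w)$ and a subgradient.

**Assumption 1.** There is a subspace $E$ of dimension at most $m$, where $1\le m<d$, with the following property. Writing $\mathbf P=\Pi_{E^\perp}$, for all $\mathbf w,\mathbf w'\in\mathbb B(2R)$ and $\mathbf g\in\partial H(\mathbf w)$,
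$$\|\mathbf g\|\le G,\qquad H(\mathbf w')\ge H(\mathbf w)+\langle\mathbf g,\mathbf w'-\mathbf w\rangle+\frac\mu2\|\mathbf P(\mathbf w'-\mathbf w)\|^2.\tag{3.1}$$

A method knows $X,R,G,\mu,m$ and $\varepsilon$, but not $E$. We count oracle calls only.

Replacing $H$ by $(\mu/G^2)H(G\,\cdot/\mu)$, we assume in the proofs that $\mu=G=1$, so that $\varepsilon=1/K$. Applying (3.1) to two opposite points of norm $2R$ in $E^\perp$ shows that $R\le1/2$. If $R\le K^{-1/2}$, the projected subgradient method needs only $O(1+R^2/\varepsilon^2)=O(K)$ calls for $K\ge1$. In this section we therefore assume that
$$K^{-1/2}<R\le1/2 .$$

The method runs in *stages*. A stage receives $\delta\in[\varepsilon,1]$ and $\mathbf z^0\in X$ with $H(\mathbf z^0)\le H^*+2\delta$, and returns a $\delta$-optimal point. Applying (3.1) at the midpoint of $\mathbf z$ and $\mathbf z^0$, where $H\ge H(\mathbf z^0)-2\delta$, gives
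$$H(\mathbf z)\ge H(\mathbf z^0)-4\delta+\tfrac14\|\mathbf P(\mathbf z-\mathbf z^0)\|^2\qquad(\mathbf z\in X).\tag{3.2}$$

For $0<\lambda\le R$, a *$\lambda$-atom* is a pair $(A,\mathbf p)$ consisting of an affine function and a point, called its *anchor*. There are two kinds:

- the initial atom $A\equiv H(\mathbf z^0)-4\delta$, with $\mathbf p=\mathbf z^0$;
- the atom generated by $\mathbf w\in\mathbb B(2R)$ and $\mathbf g\in\partial H(\mathbf w)$, namely
$$A=H(\mathbf w)+\langle\mathbf g,\cdot-\mathbf w\rangle+\tfrac\lambda2\|\mathbf g\|^2,\qquad\mathbf p=\mathbf w-\lambda\mathbf g .$$

In both cases $\|\nabla A\|\le1$, $\mathbf p\in\mathbb B(3R)$, and
$$A(\mathbf z^*)\le H^*+\lambda/2.\tag{3.3}$$
To *probe* an atom at $\mathbf z\in X$ means to call the oracle at $\mathbf z+\lambda\nabla A\in\mathbb B(2R)$ and form the atom $(A',\mathbf p')$ generated by the answer.

**Lemma 3.1.** *A probe at $\mathbf z$ satisfies*
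$$\beta:=A'(\mathbf z)-A(\mathbf z)-\tfrac\lambda2\|\nabla A'-\nabla A\|^2\ \ge\ \tfrac14\|\mathbf P(\mathbf z-\mathbf p)\|^2 .$$

*Proof.* Put $\mathbf g=\nabla A$, $\mathbf g'=\nabla A'$, $\mathbf w'=\mathbf z+\lambda\mathbf g$ and $L=A-\frac\lambda2\|\mathbf g\|^2$. Then
$$A'(\mathbf z)=H(\mathbf w')-\lambda\langle\mathbf g',\mathbf g\rangle+\tfrac\lambda2\|\mathbf g'\|^2,\qquad A(\mathbf z)=L(\mathbf w')-\tfrac\lambda2\|\mathbf g\|^2 .$$
Hence $\beta=H(\mathbf w')-L(\mathbf w')$. For the initial atom, apply (3.2). For an atom generated at $\mathbf w$, apply (3.1) and note that $\mathbf w'-\mathbf w=\mathbf z-\mathbf p$. $\square$

Given points $\mathbf p_1,\dots,\mathbf p_n$, let $r_i$ be the least $r$ such that $D(\mathbf p_l-\mathbf p_i)\le r$ for more than $n/2$ indices $l$. A *median* is a point $\mathbf p_i$ with smallest $r_i$.

**Lemma 3.2.** *If $\mathbf c$ is a median, then for every $\mathbf z$ at least $n/2$ indices $i$ satisfy $D(\mathbf z-\mathbf p_i)\ge D(\mathbf z-\mathbf c)/3$.*

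*Proof.* Otherwise, a strict majority of indices satisfy $D(\mathbf z-\mathbf p_i)\le r$ for some $r<D(\mathbf z-\mathbf c)/3$. Each of them has $r_i\le2r$, so a strict majority satisfy $D(\mathbf c-\mathbf p_i)\le2r$. The two majorities intersect. This gives $D(\mathbf z-\mathbf c)\le3r$, a contradiction. $\square$

### 3.2 The method

A stage keeps $J$ tables of atoms. Table $j$ holds $n_j$ atoms with parameter $\lambda_j$, each of weight $\omega_j$. Set
$$J=2\lceil\log_2(16mK)\rceil,\qquad W=mJ,\qquad\lambda=\min\Big\{\sqrt W\,\delta,\ \frac1{J^3(\sqrt K+W^2)}\Big\}.$$
For $j=1,\dots,J$, set
$$\lambda_j=j^3\lambda,\qquad\omega_j=2^{-j-4}\lambda_j,\qquad s_j=\lceil2^{20}/\lambda_j\rceil,\qquad n_j=4(j+4)s_j .$$
Finally, set
$$\Gamma=\sum_{j=1}^Jn_j\omega_j(4\delta+\lambda_j/2),\qquad\gamma=\Gamma/W,\qquad s_0=\lceil2^{13}\gamma/\delta^2+1/\lambda\rceil .$$

Note that $J\ge8$, that both $mK$ and $J$ are at most $2^{J/2}$, and that $n_j\omega_j$ lies between $2^{18}(j+4)2^{-j}$ and twice this value. It follows that
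$$\lambda_j\le\min\{R,W^{-2}\},\quad\lambda\ge2^{-4J},\quad\delta\le\Gamma\le2^{26}(\delta+\lambda),\quad\gamma\ge2^{-J},\quad\min_{0\le j\le J}s_j\ge80W^2.\tag{3.4}$$

**One stage of the displaced subgradient method**

**Initialization.** Set $V=\{\mathbf 0\}$. Fill each table with initial atoms, all marked active.

**General step (a round).** Repeat until $W+1$ rounds have been completed.

**(i)** Let $\mathbf c_j$ be a median of the anchors of table $j$, with respect to the current $V$. Define $Q_J=2^{-J-1}D^2$ and, recursively,
$$2Q_{j-1}=Q_j+\tfrac32\,2^{-j}D(\cdot-\mathbf c_j)^2.\tag{3.5}$$
Then $Q_j$ is a $2^{-j}$-quadratic.

**(ii)** Set $M=Q_0$ and $b=2^{-8}\delta^2$. Repeat $s_0$ times: obtain a subgradient $\mathbf g$ at the $b$-center $\bar{\mathbf z}$ of $M$, and add $\ell_+$ to $M$, where
$$\ell=\tfrac\delta{16}\big(\tfrac\delta2+\langle\mathbf g,\cdot-\bar{\mathbf z}\rangle\big).$$
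Apply Lemma 2.4 to $M$, with $F=0$, and call the resulting horizontal function $F_0$.

**(iii)** For $j=1,\dots,J$, do the following. Set $v=\min_{\mathbb R^d}(F_{j-1}+2Q_{j-1})$ and $M=F_{j-1}+Q_j$. For $\Delta=8v,4v,\dots,2^{-j}v$ in turn, set $b=2^{-18}\lambda_j\Delta$, and perform these operations while $\min_XM<v-\Delta/2$:

1. Let $\bar{\mathbf z}$ be the $b$-center of $M$. Choose an active atom $(A,\mathbf p)$ of table $j$, not yet probed in this round, with $D(\bar{\mathbf z}-\mathbf p)\ge D(\bar{\mathbf z}-\mathbf c_j)/3$. Probe it at $\bar{\mathbf z}$.
2. If $\beta<D(\bar{\mathbf z}-\mathbf p)^2/64$, enlarge $V$ by the direction $\bar{\mathbf z}-\mathbf p$ and *abort* the round, leaving all tables unchanged.
3. Otherwise, add $\ell_+$ to $M$, where
$$\ell=\omega_j\big(A'-A-\tfrac{\lambda_j}4\|\nabla A'-\nabla A\|^2\big).$$

After the last value of $\Delta$, apply Lemma 2.4 to $M$. This gives a horizontal function $F_j$ and a coefficient $\alpha$ for each probe.

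**(iv)** For each probed atom, replace $A$ by $(1-\alpha)A+\alpha A'$. If $\alpha=1$, also replace $\mathbf p$ by $\mathbf p'$. If $0<\alpha<1$, mark the entry inactive. The round is now *completed*.

**Output.** The point of smallest value among those queried in step (ii).

Step (ii) builds a positive lower bound with the help of an artificial quadratic term. Step (iii) replaces this term, table by table, with actual improvements of the atoms, until the remaining quadratic is negligible. The replacement can fail only by exhibiting a new direction close to $E$.

### 3.3 Convergence analysis

**Lemma 3.3.** *A round that starts with $\dim V<W$ is well defined and makes $O(\gamma/\delta^2+1/\lambda)$ oracle calls.*

*(a) If it is aborted, the added direction $\mathbf d$ satisfies $\|\mathbf d\|\le2$, $D(\mathbf d)^2\ge\gamma/32$ and $\|\mathbf P\mathbf d\|\le D(\mathbf d)/4$, where $D$ refers to $V$ before the enlargement.*

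*(b) If it is completed, then $F_J\ge\gamma$ on $X$.*

*Proof.* Put $u_j=\min_{\mathbb R^d}(F_j+Q_j)$. We show by induction that, as long as the round is not aborted,
$$u_0\ge4\gamma,\qquad u_j\ge(1-2^{-j-1})u_{j-1}.\tag{3.6}$$
In particular, $u_j\ge2\gamma$. We will apply Lemma 2.3 with $\rho=2^{12J}$. Its condition on $s$ holds by (3.4), because $8(1+q\ln\rho)\le80W^2$. To bound oscillations, we use that $X$ has diameter at most $1$ and that each $Q_j$ is $2$-Lipschitz on $X$.

*Step (ii).* Here $\sigma=1$, $\ell(\bar{\mathbf z})=8b$ and $\|\nabla\ell\|^2\le b$, so (2.2) holds. By (3.4), the oscillation of $M$ is at most $2+s_0\le2^{42+4J}$. Since $b\ge2^{-8-J}$, this is at most $\rho b$. Lemmas 2.3 and 2.4 give $u_0\ge s_0b/8\ge4\gamma$.

*The initial model for table $j$.* Write $F=F_{j-1}$ and $Q_{j-1}=e+\frac\sigma2D(\cdot-\mathbf c)^2$, with $\sigma=2^{1-j}$. Put $t=\|\nabla F\|^2/\sigma$. By (2.1),
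$$0\le u_{j-1}=F(\mathbf c)+e-t/2,\qquad v=u_{j-1}+e+t/4 .$$
Write $Q_j=e'+\frac\sigma4D(\cdot-\mathbf c')^2$. Evaluating $Q_j\le2Q_{j-1}$ at $\mathbf c$ gives $D(\mathbf c-\mathbf c')^2\le8e/\sigma$. Since $\sqrt{8et}\le2e+t$,
$$\min_X(F+Q_j)\ge F(\mathbf c')-t\ge F(\mathbf c)-\sqrt{8et}-t\ge-3e-\tfrac32t\ge-6v .$$
Thus $\min_XM\ge v-\Delta$ for the first value $\Delta=8v$.

We also have $\|\nabla F\|\le2\sqrt v\le1+v$, and the slopes added to $M$ have total norm at most $2n_j\omega_j\le2^{22}$. The oscillation of $M$ therefore stays below $v+2^{23}$. This is at most $\rho b$, because $b\ge2^{-18-5J}v$ and $v\ge2^{-J}$.

*One value of $\Delta$.* Suppose that $v-\Delta\le\min_XM<v-\Delta/2$. By (3.4), $qb\le\Delta/4$, so Lemma 2.2(a) gives
$$(F_{j-1}+Q_j)(\bar{\mathbf z})\le M(\bar{\mathbf z})\le v-\Delta/4 .$$
On the other hand, $(F_{j-1}+2Q_{j-1})(\bar{\mathbf z})\ge v$. By (3.5), $D(\bar{\mathbf z}-\mathbf c_j)^2\ge2^j\Delta/6$. The chosen atom therefore satisfies
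$$D(\bar{\mathbf z}-\mathbf p)^2\ge2^{j-6}\Delta\ge v/64\ge\gamma/32.\tag{3.7}$$
If the round is aborted, (a) follows from (3.7), Lemma 3.1 and $\|\bar{\mathbf z}-\mathbf p\|\le4R$.

Otherwise $\beta\ge2^{j-12}\Delta$, so $\omega_j\beta\ge4b$. The choice of $\omega_j$ gives
$$2^j\|\nabla\ell\|^2=\tfrac1{16}\omega_j\lambda_j\|\nabla A'-\nabla A\|^2,\qquad\ell(\bar{\mathbf z})=\omega_j\beta+4\cdot2^j\|\nabla\ell\|^2.\tag{3.8}$$
Since $M$ is a $2^{-j}$-model, (2.2) holds, however large the jump in slope. By Lemma 2.3, after at most $s_j$ probes we have
$$\min_XM\ge v-\Delta/2,$$
because $s_jb/8\ge\Delta/2$. This is the starting condition for the next value of $\Delta$. After the last value, Lemma 2.4 gives $u_j\ge(1-2^{-j-1})v$. As $v\ge u_{j-1}$, this proves (3.6).

*Availability of atoms.* There are $j+4$ values of $\Delta$. Before any probe, fewer than $(j+4)s_j=n_j/4$ atoms of table $j$ have thus been probed in this round. At most $W$ rounds were completed earlier, and each made at most $2W$ entries of the table inactive. Hence at most $2W^2\le n_j/4$ entries are inactive. Lemma 3.2 now provides an eligible atom.

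The number of calls is at most $s_0+\sum_j(j+4)s_j=O(\gamma/\delta^2+1/\lambda)$. Finally, $Q_J\le2^{-J}\le\gamma$ on $X$, and $u_J\ge2\gamma$ gives (b). $\square$

**Lemma 3.4.** *Fewer than $W$ rounds of a stage are aborted.*

*Proof.* Suppose that $W$ rounds are aborted. Divide each added direction by its distance to the span of the previous ones, and let $\mathbf T$ have these $W$ vectors as columns. Then $\det(\mathbf T^\top\mathbf T)=1$. By Lemma 3.3(a), its Frobenius norm satisfies
$$\|\mathbf T\|_F^2\le128W/\gamma\le W2^{J+7},\qquad\|\mathbf P\mathbf T\|_F^2\le W/16 .$$
The matrix $\mathbf T-\mathbf P\mathbf T$ has rank at most $m$, so the $W-m$ smallest squared singular values of $\mathbf T$ sum to at most $W/16$. Apply the arithmetic-geometric mean inequality separately to these and to the $m$ largest:
$$1\le\big(J2^{J+7}\big)^m\Big(\frac W{16(W-m)}\Big)^{W-m}\le\big(J2^{10-2J}\big)^m .$$
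This is false for $J\ge8$. $\square$

**Lemma 3.5.** *A stage returns a $\delta$-optimal point after $O\big(\sqrt W/\delta+WJ^3(\sqrt K+W^2)\big)$ oracle calls.*

*Proof.* Consider the potential
$$\Phi=\sum_{j=1}^J\omega_j\sum_{A\text{ in table }j}\big(H^*+\lambda_j/2-A(\mathbf z^*)\big).$$
Initially $\Phi\le\Gamma$. Inequality (3.3) is preserved by convex combinations, so $\Phi\ge0$ at all times. Aborted rounds leave $\Phi$ unchanged.

Suppose that no point queried in step (ii) is $\delta$-optimal. Each such query has $\langle\mathbf g,\mathbf z^*-\bar{\mathbf z}\rangle<-\delta$, and hence $\ell(\mathbf z^*)+\|\nabla\ell\|^2\le0$. By Lemma 2.4, $F_0(\mathbf z^*)\le0$.

In step (iii), (3.8) gives $\ell+2^j\|\nabla\ell\|^2\le\omega_j(A'-A)$. For a completed round, Lemmas 3.3(b) and 2.4 then yield
$$\gamma\le F_J(\mathbf z^*)\le\sum_{j=1}^J\omega_j\sum_{\text{probes of table }j}\alpha\,\big(A'(\mathbf z^*)-A(\mathbf z^*)\big).$$
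The right-hand side is exactly the decrease of $\Phi$ in step (iv). After $W+1$ completed rounds we would have $\Phi\le\Gamma-(W+1)\gamma<0$, a contradiction.

By Lemma 3.4 there are at most $2W$ rounds, so the stage makes $O(\Gamma/\delta^2+W/\lambda)$ calls. The claimed bound follows from $\Gamma=O(\sqrt W\delta)$ and the definition of $\lambda$. $\square$

**Theorem 3.6.** *Let Assumption 1 hold and let $K=G^2/(\mu\varepsilon)\ge1$. There is a deterministic method, independent of $E$, that finds $\mathbf z\in X$ with $H(\mathbf z)-H^*\le\varepsilon$ using*
$$O\Big(K\sqrt{m\log(2mK)}+m^3\log^{10}(2mK)\Big)$$
*oracle calls.*

*Proof.* The case $R\le K^{-1/2}$ was settled in Section 3.1. In the normalized problem, every point of $X$ is $1$-optimal. Run stages with $\delta=2^i\varepsilon,2^{i-1}\varepsilon,\dots,\varepsilon$, where $i\ge0$ is least with $2^{i+1}\varepsilon\ge1$. There are at most $J$ stages. By Lemma 3.5, the total number of calls is
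$$O\big(K\sqrt{mJ}+mJ^5\sqrt K+m^3J^7\big).$$
Since $mJ^5\sqrt K\le K+m^2J^{10}$, the result follows. $\square$

**Remark 3.7 (Known subspace).** If $E$ is given, take $V=E$, start from $M=\frac12D(\cdot-\mathbf z^0)^2$, and use only the queries of step (ii). Until a $\delta$-optimal point is queried, the added terms vanish at $\mathbf z^*$, so $M(\mathbf z^*)\le8\delta$ by (3.2). By Lemma 2.3, such a point is found within $O(1/\delta+mJ)$ calls. The factor $\sqrt m$ in the next theorem is therefore due entirely to not knowing $E$.

## 4 Optimality and applications

### 4.1 A lower bound

**Theorem 4.1.** *Suppose that $K=G^2/(\mu\varepsilon)\ge96\sqrt m$ and $m^{1/4}\sqrt{\varepsilon/\mu}\le R\le G/(4\mu)$. Let $d$ be sufficiently large and $X=\mathbb B(R)$. For every randomized method making fewer than $K\sqrt m/192$ oracle calls, there is an instance satisfying Assumption 1 on which its error exceeds $\varepsilon$ with probability at least $2/3$.*

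*Proof.* Normalize $\mu=G=1$, and put
$$a=8\varepsilon,\qquad n=\Big\lfloor\frac K{96\sqrt m}\Big\rfloor,\qquad N=mn\ge\frac{K\sqrt m}{192}.$$
Let $\tau>0$ be small enough that $\zeta=10\tau n^{3/2}$ is at most $a\sqrt n/2$.

*The instance.* For $\mathbf w\in\mathbb R^n$, let $s(\mathbf w)=n^{-1/2}\sum_iw_i$. Define $\chi=\max\{\chi_1,\chi_2\}$, where
$$\chi_1(\mathbf w)=-\tfrac12\big(s(\mathbf w)-\zeta\big)_+^2,\qquad\chi_2(\mathbf w)=an\Big[\max_i(-w_i-3\tau i)+\tfrac12\max_i(w_i-\tau)_+\Big].$$
The first piece removes the curvature along the diagonal of a block. The second hides this until all coordinates of the block have been found.

Split $\mathbf x\in\mathbb R^N$ into consecutive blocks $\mathbf x^1,\dots,\mathbf x^m$ of length $n$. Given a matrix $\mathbf U$ with orthonormal columns $\mathbf u_1,\dots,\mathbf u_N\in\mathbb R^d$, define
$$h(\mathbf x)=\tfrac14\max_{i\le N}(a-x_i-3\tau i)_++\sum_{l=1}^m\chi(\mathbf x^l),\qquad H(\mathbf z)=\tfrac12\|\mathbf z\|^2+h(\mathbf U^\top\mathbf z).$$
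The oracle returns the subgradient of least norm.

*Assumption 1.* The function $\chi+\frac12s^2$ is a maximum of two convex functions. Hence $H-\frac12\operatorname{dist}(\cdot,E)^2$ is convex, where $E$ is spanned by the $m$ blockwise sums of the columns of $\mathbf U$. This gives the second inequality in (3.1).

The function $\chi_2$ is $\frac32an$-Lipschitz, and $\chi_2\ge-a\sqrt n\,(s+\zeta)$. Wherever $\chi_1\ge\chi_2$, the number $r=\|\nabla\chi_1\|=(s-\zeta)_+$ therefore satisfies $r^2/2\le a\sqrt n\,(r+a\sqrt n)$, and so $r\le3a\sqrt n$. Thus $\chi$ is $3an$-Lipschitz, and $h$ has Lipschitz constant at most $\frac14+3an\sqrt m\le\frac12$. Since $2R\le\frac12$, subgradients of $H$ on $\mathbb B(2R)$ have norm at most $1$.

*Values.* The point $\mathbf U(a,\dots,a)^\top$ has squared norm $Na^2\le\sqrt m\,\varepsilon\le R^2$, so it is feasible. In each of its blocks, $\chi_2\le-a^2n/2\le\chi_1$. It follows that $H^*\le ma\sqrt n\,\zeta$.

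On the other hand, $\frac12\|\mathbf w\|^2+\chi(\mathbf w)\ge0$ for all $\mathbf w$. If $|\langle\mathbf u_N,\mathbf z\rangle|<\tau$, then $H(\mathbf z)\ge2\varepsilon-\tau N$. After decreasing $\tau$ if necessary, every such $\mathbf z$ has error greater than $\varepsilon$.

*Each call reveals one column.* Fix $t\le N$ and consider the open set $O_t=\{\mathbf x:|x_i|<\tau\text{ for all }i\ge t\}$. On this set:

- The first maximum in $h$ can be restricted to $i\le t$.
- In every block after the one containing $t$, we have $\chi_1=0>\chi_2$, so $\chi=0$.
- In the block containing $t$, both maxima in $\chi_2$ can be restricted to coordinates up to $t$, and the first is at least $-4\tau n$. If $s>\zeta$, some coordinate of the block exceeds $10\tau n$, which makes $\chi_2>0$. Therefore $\chi=(\chi_2)_+$ in this block.

These restrictions define a function $h_t$ of $x_1,\dots,x_t$ that agrees with $h$ on $O_t$. The function $H_t=\frac12\|\cdot\|^2+h_t(\mathbf U^\top\cdot)$ is convex and depends only on $\mathbf u_1,\dots,\mathbf u_t$.

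*Random rotation.* Choose $\mathbf U$ uniformly at random and fix the random seed of the method. We may assume that it makes exactly $N-1$ calls. Let $\mathbf z_1,\dots,\mathbf z_{N-1}$ be its queries, and $\mathbf z_N$ its output, when call $t$ is answered using $H_t$.

The point $\mathbf z_t$ depends only on $\mathbf u_1,\dots,\mathbf u_{t-1}$. Hence $\mathbb E\langle\mathbf u_i,\mathbf z_t\rangle^2\le1/(d-N)$ for $i\ge t$. If $d\ge N+3N^2/\tau^2$, Markov's inequality and a union bound show that, with probability at least $2/3$, we have $\mathbf U^\top\mathbf z_t\in O_t$ for all $t$.

On this event, the run coincides with the run on $H$, and its output has error greater than $\varepsilon$. Averaging over the seed gives a fixed $\mathbf U$ with the required property. $\square$

**Corollary 4.2.** *There is an absolute constant $C$ such that the following holds for $k\ge Cm^4$. Over all instances satisfying Assumption 1 with given $G,\mu,m$, the smallest error $\varepsilon_k$ that can be guaranteed with $k$ oracle calls satisfies*
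$$\frac{\sqrt m\,G^2}{192\,\mu\,(k+1)}\ \le\ \varepsilon_k\ \le\ C\,\frac{\sqrt{m\ln k}\;G^2}{\mu k}.$$
*This holds both for deterministic methods and for randomized methods with success probability $1/2$.*

*Proof.* For the lower bound, apply Theorem 4.1 with $R=G/(4\mu)$ and $K=192(k+1)/\sqrt m$. For the upper bound, apply Theorem 3.6 with $K=ck/\sqrt{m\ln k}$ for a small absolute constant $c$. The first term of its bound is then at most $k/2$. The second is $O(k^{3/4}\ln^{10}k)$, which is at most $k/2$ when $C$ is large. $\square$

### 4.2 Implications for the composite model

Let $H(\mathbf x)=f(\mathbf A\mathbf x)+g(\mathbf B\mathbf x)$ as in [4], with $f$ finite and $\mu_f$-strongly convex. Let $G$ bound the subgradients of $H$ on $\mathbb B(2R)$, and let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $\mathbf A^\top\mathbf A$.

For any $m\ge1$ with $\nu_{m+1}>0$, Assumption 1 holds with $\mu=\mu_f\nu_{m+1}$ and with $E$ spanned by the first $m$ eigenvectors. For $k\ge Cm^4$, the method therefore attains the error
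$$O\Big(\frac{\sqrt{m\log k}\;G^2}{\mu_f\,\nu_{m+1}\,k}\Big)$$
without access to $\mathbf A$, $\mathbf B$ or any conjugate function. The choice $m=\dim\ker\mathbf A$ corresponds to the setting of [4]. A larger $m$ also removes the dependence on a few small positive eigenvalues.

On $\mathbb B(2R)$, the instance of Theorem 4.1 has this form, with $f=\frac12\|\cdot\|^2$, $\mathbf B=\mathbf I$, and the rows of $\mathbf A$ forming an orthonormal basis of $E^\perp$. The factor $\sqrt m$ is thus unavoidable within this model as well.

## 5 Conclusion

Up to a logarithm, the fast rate observed in [4] belongs to the class of partially strongly convex functions itself. Hiding the $m$ degenerate directions multiplies its constant by $\sqrt m$. Three points remain open.

- The two bounds differ by $\sqrt{\log k}$. This factor enters through the count of aborted rounds in Lemma 3.4, and we have not removed it.
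- The bounds nearly match only when $k$ exceeds a polynomial in $m$. They do not determine the complexity for larger $m$.
- The results concern oracle calls. The method has large constants, and it uses exact centers and exact solutions of auxiliary problems. A practical method based on displaced queries would need cheaper versions of these steps.
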